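# Timing can reduce the total information needed to stabilize a scalar nonlinear plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear plant, event-triggering moves information from the payload of the packets to their timing, and the least total needed for stabilization stays the same. We show that this fails for nonlinear plants with disturbances. We consider scalar, globally Lipschitz plants with an additive unconstrained input and a bounded disturbance, and allow one start-up packet of arbitrary length. We derive two formulas for input-to-state practical stability (ISpS). One gives the least rate of periodic transmission. The other gives the least total information rate, payload and timing together, of any scheme. Both are exact at zero delay and in the limit of small delay, and they give two-sided bounds for every delay. The two rates can differ. For additive disturbances and zero delay, their largest possible ratio is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda\to\infty$, where $\Lambda$ bounds the Lipschitz constant divided by the periodic rate.

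## I. Introduction

A sensor that chooses its transmission times according to the state tells the controller something by that choice. An event-triggered loop can therefore stabilize a plant with a payload rate below the entropy rate [2], [3]. The usual explanation is that the missing payload is made up for in timing. For linear plants this accounting is exact: the least total information that the controller needs is the same for periodic and event-triggered transmission, and it does not depend on the delay [2, Sec. II].

Khojasteh, Hedayatpour, and Franceschetti [1] extended this line of work to scalar nonlinear plants with bounded disturbances, and interpreted their simulations by the same accounting. Their example is

$$\dot x=2x+\sin x+u+w. \tag{1}$$

They compare its payload rate with the smallest slope of the drift, which is $1$. Their sufficient rate, in nats, is at least the Lipschitz constant, which is $3$. This suggests that one number in between plays the role of the entropy rate for all schemes. We ask whether such a number exists in general. *Does timing only carry information that would otherwise be in the payload, or can it lower the amount of information needed?*

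For nonlinear plants without disturbances, minimal rates are described by topological feedback entropy [4] and invariance entropy [5], and the work [6] treats practical stabilization. The work [7] gives sufficient rates in the presence of disturbances. The work [8] characterizes a worst-case rate for uncertain systems as an infimum over invariant covers, with explicit lower bounds for linear systems. The work [9] computes upper bounds for nonlinear systems and notes the absence of nontrivial lower bounds in the uncertain nonlinear case. For stochastic plants, [10] gives lower bounds, and [11] determines the rate-cost function up to a logarithmic gap through a directed-information minimization. We know of no earlier explicit formula for the minimal rate of a general class of nonlinear plants at a given disturbance amplitude.

Our first contribution is a pair of such formulas for scalar, globally Lipschitz plants with an additive unconstrained input. One is for periodic transmission, and the other counts all the information used by an arbitrary scheme. They are exact at zero delay. At positive delay, the same formulas with shifted arguments give lower and upper bounds.

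Our second contribution answers the question above. Timing can lower the total information by an arbitrarily large factor, and for additive disturbances at zero delay we find the sharp growth of this factor. We also give a convexity condition that rules out any gain. For plant (1) at the amplitude $0.05$ used in [1], both rates equal $1.146$ nats per unit time at zero delay, to three decimals. Both equal exactly $2$ once the delay bound reaches $2.36$.

Several ingredients are borrowed. Counting control signals is the approach of [5]. The capacity of an alphabet with unequal symbol durations is due to Shannon [12], and Kraft-type inequalities entered control with [13]. Silence as a symbol is studied in [14], the merits of binary control for scalar linear plants in [15], and nonuniform quantizers for uncertain linear plants in [16]. Our converse weighs covers by a gauge function, as in the construction of Hausdorff measures.

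The Appendix collects the notation, the control design, and the proofs.

## II. System model

A sensor measures the state exactly and sends packets to a controller. A packet is a finite, possibly empty, string. Packets arrive in order and without error, each after an unknown delay in $[0,\gamma]$. The sensor and controller are deterministic and causal, and they share a clock. Both know an estimate $\hat x(0)$ with $|x(0)-\hat x(0)|\le J$, where $J>0$. We call such a pair a *loop*, and assume that the closed-loop trajectories are well defined. Our lower bounds allow the sensor to know past reception times, but our designs do not use them.

At time $0$ the sensor may send a *start-up packet*, chosen from an arbitrary finite set. This has no effect on asymptotic rates.

Fix $\hat x(0)$, and let $\mathcal N(t)$ be the number of distinct inputs $u|_{[0,t]}$ that the loop generates over all initial states, disturbances, and delays. The *total information rate*, in nats per unit time, is

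$$R_c=\limsup_{t\to\infty}\frac{\ln \mathcal N(t)}{t}.$$

It counts whatever the controller acts on, whether it came from a payload, a reception time, or a silence. All our bounds hold for every $\hat x(0)$.

A *periodic loop* sends one of $N\ge2$ symbols at each time $kT$, $k\ge1$. Its rate is $(\ln N)/T$, the capacity of the bit pipe it occupies. If it may leave a slot empty, that option counts as one of the $N$ symbols.

### A. Plant Dynamics

The plant is

$$\dot x=f(x,w)+u,\qquad |w(t)|\le M, \tag{2}$$

where $x,u,w$ are real, $w$ is measurable, and $u$ is locally integrable.

**Assumption 1.** There are $L_x,L_w>0$ such that $|f(x,w)-f(x',w')|\le L_x|x-x'|+L_w|w-w'|$ for all $x,x'\in\mathbb R$ and $w,w'\in[-M,M]$.

These plants satisfy both assumptions of [1], the second with the feedback $u=-f(\hat x,0)-\hat x$. We call the disturbance *additive* if $f(x,w)=F(x)+w$, and then take $L_w=1$.

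**Definition 1.** A loop is ISpS if there are $\beta\in\mathcal{KL}$ and $d\ge0$ such that $|x(t)|\le\beta(|x(0)|,t)+d$ for all $t\ge0$ and all initial conditions, disturbances, and delays.

This is the notion used in [1]: since $M$ and $\gamma$ are fixed, the terms that depend on them are absorbed in $d$.

Let $R_P(\gamma)$ be the infimum of $(\ln N)/T$ over ISpS periodic loops. Let $R_E(\gamma)$ be the infimum of $R_c$ over all ISpS loops, including event-triggered ones. Then $R_E(\gamma)\le R_P(\gamma)$, because a periodic loop can be run as if every delay were $\gamma$.

Let $f^+(x)$ and $f^-(x)$ be the maximum and minimum of $f(x,w)$ over $|w|\le M$. Define

$$G(\ell)=\inf_{y\in\mathbb R}\,[f^+(y+\ell)-f^-(y)],\qquad \ell\ge0. \tag{3}$$

This is the speed at which an uncertainty interval of length $\ell$ grows when the controller holds it in the best position. The function $G$ is $L_x$-Lipschitz and $G(0)\ge0$. We write $\Phi_t$ for the flow of $\dot\ell=G(\ell)$.

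**Assumption 2.** $G(\ell)>0$ for all $\ell>0$.

If Assumption 2 fails, both rates vanish at zero delay (Appendix B).

## III. Minimal information rates

During a delay $\gamma$, a single known state spreads into an interval. Its length lies between

$$\underline\omega=\Phi_\gamma(0)\qquad\text{and}\qquad\overline\omega=\frac{2L_wM}{L_x}\left(e^{L_x\gamma}-1\right).$$

Both vanish at $\gamma=0$. For additive disturbances both equal $2M\gamma+O(\gamma^2)$. Quantization cells have to overlap by this length, so we measure intervals by their excess over it. For $\omega\ge0$ put

$$\theta_\omega(\ell,\ell')=\int_\ell^{\ell'}\frac{ds}{G(s+\omega)}.$$

For $N\ge2$ and $\tau_1,\dots,\tau_N>0$, let $C(\tau_1,\dots,\tau_N)$ be the positive root $C$ of $\sum_ie^{-C\tau_i}=1$. It decreases in each argument. The two formulas are

$$h_P(\omega)=\inf_{N\ge2}\frac{\ln N}{T_N(\omega)},\qquad T_N(\omega)=\sup_{\ell>0}\theta_\omega(\ell,N\ell), \tag{4}$$

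$$h_E(\omega)=\inf_{a,b>0}C\big(\theta_\omega(a,a+b),\,\theta_\omega(b,a+b)\big). \tag{5}$$

The first lemma supplies our designs.

**Lemma 1.** *Consider plant (2) under Assumptions 1 and 2. Let $N\ge2$, let $a_1,\dots,a_N>0$ have sum $\ell$, and let $0<\tau_i<\theta_{\overline\omega}(a_i,\ell)$. Then there is an ISpS loop with $R_c\le C(\tau_1,\dots,\tau_N)$. Its sensor sends symbols from $\{1,\dots,N\}$, waiting $\tau_1$ after the start-up packet and $\tau_i$ after symbol $i$. If $N=2$ and $\gamma<\min\{\tau_1,\tau_2\}$, the two symbols can be an empty packet and silence.*

A converse must also cover loops whose uncertainty sets are not intervals. The next lemma does so. In it, $\hat x(0)$ is fixed, every delay equals $\gamma$, and a *realization* is a pair $(x(0),w)$. We write $\Psi_t(\ell)=\Phi_t(\ell+\underline\omega)-\underline\omega$ and $\ell_0=\Phi_\gamma(2J)-\underline\omega>0$.

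**Lemma 2.** *Consider plant (2) under Assumptions 1 and 2, and a loop for which $|x(t)|\le B$ in every realization. Let $\gamma=s_0<\dots<s_m$, and let $\mathcal P_1,\dots,\mathcal P_m$ be successively finer finite partitions of the realizations. Suppose that each class of $\mathcal P_k$*

1. *has a common input on $[0,s_k]$, and*
2. *is closed under changing the disturbance after any time greater than $s_{k-1}-\gamma$.*

*Let $V:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive. Suppose that $V(\Psi_{s_k-s_{k-1}}(\ell))\ge\kappa_kV(\ell)$ for all $\ell\ge0$, where $\kappa_k>0$. Then*

$$|\mathcal P_m|\,V(2B)\ \ge\ V(\ell_0)\prod_{k=1}^m\kappa_k .$$

Taking $V$ to be length settles the periodic case.

**Theorem 1.** *Consider plant (2) under Assumptions 1 and 2. An ISpS periodic loop with $N$ symbols and period $T$ exists if $T<T_N(\overline\omega)$, and does not exist if $T>T_N(\underline\omega)$. Hence*

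$$h_P(\underline\omega)\le R_P(\gamma)\le h_P(\overline\omega).$$

For arbitrary loops we use instead the gauge $\exp(h\,\theta_\omega(1,\ell))$. It is subadditive precisely when $h\le h_E(\omega)$.

**Theorem 2.** *Consider plant (2) under Assumptions 1 and 2. Then*

$$h_E(\underline\omega)\le R_E(\gamma)\le h_E(\overline\omega).$$

**Corollary 1.** *Under the same assumptions,*

$$R_P(0)=\lim_{\gamma\to0}R_P(\gamma)=h_P(0),\qquad R_E(0)=\lim_{\gamma\to0}R_E(\gamma)=h_E(0).$$

*For every $R>h_E(0)$ and all sufficiently small $\gamma$, some ISpS loop has $R_c<R$ and sends only empty packets after start-up.*

**Remark 1.** The near-optimal loop resembles the periodic event-triggering rule of [1]. The sensor tests a fixed one-sided threshold every $\tau_2$ time units. When the test fires, it sends an empty packet and waits $\tau_1$ before testing again. For $f=\lambda x+w$ with $\lambda>0$, we have $G(\ell)=\lambda\ell+2M$. Then (4) and (5) both equal $\lambda$ for every $\omega$, which is the classical data-rate theorem. •

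## IV. Timing versus payload

We now compare the two rates. Let $\rho(\Lambda)$ be the supremum of $R_P(0)/R_E(0)$ over plants (2) with additive disturbance and $M>0$ that satisfy Assumptions 1 and 2 and $L_x\le\Lambda R_P(0)$. The last condition does not depend on the units of time or state.

**Theorem 3.** *As $\Lambda\to\infty$,*

$$\rho(\Lambda)=(1+o(1))\,\frac{\ln\Lambda}{\ln\ln\Lambda}.$$

*Moreover, $R_E(0)<R_P(0)$ for some plants $\dot x=x+\psi(x)+u+w$ in which $\psi$ has compact support and arbitrarily small Lipschitz constant.*

The gain arises when uncertainty grows slowly over a narrow range of lengths. Each silence trims a thin slice off the uncertainty interval and returns its length to the bottom of that range. A periodic symbol pays for at least halving the interval, and so gains at most one passage through the slow range for each bit.

The gain also holds against aperiodic schedules. A loop has a *fixed schedule* if it sends one of $N_k\ge2$ symbols at times $0=t_0<t_1<\cdots\to\infty$, with all $t_k$ and $N_k$ chosen in advance. Its rate is $\limsup_m t_m^{-1}\sum_{k<m}\ln N_k$.

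**Corollary 2.** *Let $\gamma\ge0$, $M>0$, and $K>1$. There is a plant (2) with additive disturbance, satisfying Assumptions 1 and 2, and an ISpS loop for delay bound $\gamma$ that sends only empty packets after start-up, with the following property. Every ISpS loop with a fixed schedule, even at zero delay, has a rate more than $K$ times the total information rate of that loop.*

The next result limits the gain for more regular plants.

**Theorem 4.** *Consider plant (2) under Assumptions 1 and 2, and let $\omega\ge0$.*

1. *If $G$ is convex, then $h_E(\omega)=h_P(\omega)=(\ln2)/T_2(\omega)$.*
2. *If $G$ is nondecreasing, then $h_P(\omega)\le(2\ln2)\,h_E(\omega)$.*

In the first case, periodic one-bit packets approach the least total information rate at zero delay. The second case includes every $f$ that is nondecreasing in $x$.

Finally we return to plant (1), for which $G(\ell)=2M+2\ell-2|\sin(\ell/2)|$.

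**Corollary 3.** *Consider plant (1) with $0<M<\sqrt2-1$. Let $\ell_M\in(0,\pi/2)$ solve $2\sin(\ell/2)-\sin\ell=M$, and put $T^*=\theta_0(\ell_M,2\ell_M)$. Then $R_E(0)=R_P(0)=(\ln2)/T^*$, and as $\gamma\to0$ both rates equal*

$$\frac{\ln2}{T^*-M\gamma/G(\ell_M)}+O(\gamma^2).$$

*As $M\to0$, their value at zero delay is $1+\frac{3}{4\ln2}M^{2/3}+O(M^{4/3})$.*

*For any $M>0$ and $\gamma\ge0$ with $M(2e^\gamma-1)\ge1$, we have $R_E(\gamma)=R_P(\gamma)=2$.*

For $M=0.05$, numerical evaluation gives $\ell_M\approx0.745$ and $T^*\approx0.605$, so the rate is about $1.146+0.11\gamma$ for small $\gamma$. Thus delay raises the total information that this plant needs, which does not happen for linear plants.

## V. Future work

At a general positive delay, a gap remains between the bounds at $\underline\omega$ and $\overline\omega$. Our designs move the uncertainty interval quickly, so a bound on $u$ would call for different formulas. The converse uses the order of the real line, and the vector case is open.

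## Appendix

### A. Notation

We write $|I|$ for the length of an interval, $|\mathcal P|$ for the number of classes of a partition, and $(z)_+=\max\{z,0\}$. The class $\mathcal{KL}$ has its usual meaning. Inputs that agree almost everywhere are identified.

Under a given input $u$, the states reachable from a compact interval form the interval $[c^-(t),c^+(t)]$, where

$$\dot c^\pm=f^\pm(c^\pm)+u. \tag{6}$$

The comparison principle gives one inclusion. For the other, interpolate linearly between the two initial points and between $f^-$ and $f^+$. The resulting solutions depend continuously on the interpolation parameter, so they fill the interval. Each is a trajectory of (2) by Filippov's lemma [17]: if $x$ is continuous and $v(t)\in f(x(t),[-M,M])$ is measurable, then $v=f(x,w)$ for an admissible $w$.

The length $\ell=c^+-c^-$ satisfies

$$G(\ell)\le\dot\ell\le L_x\ell+2L_wM. \tag{7}$$

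For a closed-loop trajectory and $s\ge\gamma$, let $A(s)$ be the interval reachable at time $s$ from $x(s-\gamma)$ under the input of that trajectory. It contains $x(s)$, its endpoints are continuous in $s$, and (7) gives $\underline\omega\le|A(s)|\le\overline\omega$.

### B. Event-triggering control design

We first show that the controller can nearly attain the lower bound in (7).

**Lemma 3.** *Under Assumption 1, let $\ell,\ell',T>0$ satisfy $\Phi_T(\ell)<\ell'$. There is a constant $K_0$ with the following property. For every $y$, some bounded input on $[0,T]$ takes all of $[y,y+\ell]$ into $[0,\ell']$ under every disturbance, with $|x(t)|\le|y|+K_0$ on $[0,T]$.*

*Proof.* Put $\lambda(t)=\Phi_t(\ell)$ and $g(c,r)=f^+(c+r)-f^-(c)$. The function $g$ is $L_x$-Lipschitz in $r$. For all $c$ and all $t\le T$,

$$0\le g(c,\lambda(t))-G(\lambda(t))\le K_1:=2L_x\max_{[0,T]}\lambda+2L_wM .$$

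Fix $\delta>0$. By (3) and the uniform continuity of $\lambda$, there is a step function $c_0$ with $g(c_0(t),\lambda(t))\le G(\lambda(t))+\delta$. Interpolate linearly on a set $E$ of measure at most $\delta$ to obtain a continuous, piecewise linear function $c$. We can arrange that $c=c_0$ off $E$, $c(0)=y$, $c(T)=0$, and $|c|\le|y|+\max|c_0|$.

Apply $u=\dot c-f^-(c)$. By (6), the reachable interval is $[c,c+r]$, where $\dot r=g(c,r)$ and $r(0)=\ell$. Hence

$$|\dot r-\dot\lambda|\le L_x|r-\lambda|+\delta+K_1\mathbf 1_E .$$

Gronwall's inequality gives $|r-\lambda|\le\delta(T+K_1)e^{L_xT}$. For small $\delta$, chosen independently of $y$, we obtain $r(T)\le\ell'$. ∎

*Proof of Lemma 1.* Write $\omega=\overline\omega$ and $y_i=a_1+\dots+a_{i-1}$. Let

$$Q=[0,\ell+\omega],\qquad Q_i=[y_i,\,y_i+a_i+\omega].$$

Every subinterval of $Q$ of length at most $\omega$ lies in some $Q_i$: take the largest $i$ for which $y_i$ does not exceed its left endpoint. Since $\Phi_{\tau_i}(a_i+\omega)<\ell+\omega$, Lemma 3 gives an input $u_i$ of duration $\tau_i$ that takes $Q_i$ into $Q$.

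Set $s_0=\gamma$ and $u=0$ on $[0,s_0]$. The start-up packet is $j=\lfloor\min A(s_0)/a_1\rfloor$, which takes finitely many values for a given $\hat x(0)$. Then $A(s_0)\subset[ja_1,ja_1+a_1+\omega]$. Using Lemma 3, the controller takes this interval into $Q$ at time $s_1=s_0+\tau_1$.

Every point of $A(s_k)$ is reachable from $A(s_{k-1})$, so $A(s_1)\subset Q$. Suppose that $A(s_k)\subset Q$. At time $s_k-\gamma$ the sensor can compute $A(s_k)$, because the input up to $s_k$ depends only on packets it has already sent. It sends an index $i$ with $A(s_k)\subset Q_i$. The controller has this index by time $s_k$, and applies $u_i$ from $s_k$ until $s_{k+1}=s_k+\tau_i$. Therefore $A(s_{k+1})\subset Q$.

By Assumption 1 and Lemma 3, there is a constant $K_2$ such that $|x|\le K_2(1+|x(0)|)$ on $[0,s_1]$ and $|x|\le K_2$ afterwards. Thus the loop is ISpS, with $\beta(r,t)=K_2re^{s_1-t}$ and $d=K_2$.

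Let $C=C(\tau_1,\dots,\tau_N)$, and give symbol $i$ the duration $\tau_i$. The input on $[0,t]$ is determined by $j$ and the shortest initial word of duration at least $t$. These words form a prefix-free set, and their durations are below $t+\max_i\tau_i$. If symbols are drawn independently with probabilities $e^{-C\tau_i}$, these words are disjoint events, each of probability at least $e^{-C(t+\max_i\tau_i)}$. This bounds their number and gives $R_c\le C$.

If $N=2$ and $\gamma<\min\{\tau_1,\tau_2\}$, the reception windows $[s_k-\gamma,s_k]$ are disjoint. The presence or absence of an empty packet in a window then identifies the symbol. ∎

If $G(\ell)\le0$ for some $\ell>0$, then $\Phi_T(\ell)\le\ell<2\ell$ for all $T$. At $\gamma=0$ the same design then works with $a_1=a_2=\ell$ and any period, so both rates are zero.

### C. Proof of Lemma 2

Write $\omega=\underline\omega$. Consider finite families of compact intervals, each of length at least $\omega$. The *cost* of a family is $\sum_IV(|I|-\omega)$. A family *captures* a set of realizations at time $s$ if, for each of them, $A(s)$ lies in a single member.

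If two members $I,I'$ share an interval of length $\omega$ (a point, when $\omega=0$), then

$$|I\cup I'|-\omega\le(|I|-\omega)+(|I'|-\omega).$$

Replacing them by their union preserves capture and does not raise the cost. Repeating this gives a *reduced* family, in which an interval of length at least $\omega$ lies in at most one member. Reduced families have the following property.

(∗) *Fix an input and an interval $Y$ of states at time $s-\gamma$. If the interval reachable at time $s$ from each $y\in Y$ lies in some member, then that member is the same for all $y\in Y$.*

Indeed, the sets of points $y$ assigned to the different members are closed in $Y$, disjoint, and finite in number. They cover $Y$, which is connected.

Let $\mathcal P_0$ be the trivial partition. For $k=m,\dots,0$, we construct for each class of $\mathcal P_k$ a family that captures it at $s_k$. Let $W_k$ be the total cost of these families.

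*Time $s_m$.* Changing the disturbance after $s_m-\gamma$ does not change the input before $s_m$. So every point of $A(s_m)$ is the state of some realization, and $\{[-B,B]\}$ captures each class. Hence $W_m\le|\mathcal P_m|V(2B)$.

*From $s_k$ to $s_{k-1}$.* Take a class of $\mathcal P_k$, with common input $u$, and reduce its family. Take a realization in the class, and let $I$ be the member containing its $A(s_k)$. Solve (6) backwards from the endpoints of $I$ at time $s_k$, obtaining $c^-$ and $c^+$.

Fix $r\in(s_{k-1},s_k]$. Let $Y$ be the interval reachable at time $s_k-\gamma$ from $x(r-\gamma)$ under $u$. By conditions 1 and 2, each $y\in Y$ is the state at that time of a realization in the same class. By (∗), everything reachable at $s_k$ from $x(r-\gamma)$ lies in $I$. Equivalently, everything reachable at $s_k$ from $A(r)$ lies in $I$.

Two solutions of the same equation in (6) cannot cross, so $A(r)\subset[c^-(r),c^+(r)]$. Letting $r\downarrow s_{k-1}$ gives

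$$A(s_{k-1})\subset I':=[c^-(s_{k-1}),c^+(s_{k-1})].$$

The interval $I'$ depends only on $I$ and $u$. By (7), $|I|\ge\Phi_{s_k-s_{k-1}}(|I'|)$, and so

$$V(|I|-\omega)\ge\kappa_kV(|I'|-\omega).$$

For each class of $\mathcal P_{k-1}$, collect the intervals $I'$ arising from its subclasses. They capture it at $s_{k-1}$, and $\kappa_kW_{k-1}\le W_k$.

*Time $s_0$.* No packet arrives before $\gamma$, so all realizations share their input on $[0,\gamma]$. Reduce the family and apply (∗) with $Y=[\hat x(0)-J,\hat x(0)+J]$. By (7), one member has length at least $\Phi_\gamma(2J)$. Thus $W_0\ge V(\ell_0)$, and the lemma follows. ∎

### D. Proof of Theorem 1

If $T<T_N(\overline\omega)$, choose $a>0$ with $T<\theta_{\overline\omega}(a,Na)$. Apply Lemma 1 with all $a_i=a$ and $\tau_i=T$.

Now let $\omega=\underline\omega$ and $T>T_N:=T_N(\omega)$. Since $G$ is $L_x$-Lipschitz, for every $\ell>0$,

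$$T_N\ge\theta_\omega(\ell,2\ell)\ge\frac1{L_x}\ln\Big(1+\frac{L_x\ell}{G(\ell+\omega)}\Big).$$

Hence $G(\ell+\omega)\ge\mu\ell$, where $\mu=L_x/(e^{L_xT_N}-1)>0$. It follows that

$$\Psi_T(\ell)\ge\Psi_{T-T_N}(N\ell)\ge\kappa\ell,\qquad \kappa=Ne^{\mu(T-T_N)}>N.$$

Suppose that an ISpS periodic loop exists. For fixed $\hat x(0)$, its state is bounded by some $B$. Let $s_k=kT+\gamma$, and let $\mathcal P_k$ group the realizations by the packets sent at times $0,T,\dots,(k-1)T$. Causality gives conditions 1 and 2 of Lemma 2.

If there are $N_0$ start-up packets, that lemma with $V(\ell)=\ell$ gives $2BN_0N^{m-1}\ge\ell_0\kappa^m$. This is false for large $m$. ∎

### E. Proof of Theorem 2 and Corollary 1

For the upper bound, apply Lemma 1 with $N=2$ and $(a_1,a_2)=(a,b)$. Let each $\tau_i$ increase to $\theta_{\overline\omega}(a_i,a+b)$.

For the lower bound, given $\omega\ge0$ and $h>0$, define

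$$V_h(\ell)=\exp\big(h\,\theta_\omega(1,\ell)\big),$$

extended to $\ell=0$ by continuity. This function is increasing, and for $a,b>0$,

$$\frac{V_h(a)+V_h(b)}{V_h(a+b)}=e^{-h\theta_\omega(a,a+b)}+e^{-h\theta_\omega(b,a+b)}.$$

Therefore

$$V_h\text{ is subadditive}\iff h\le h_E(\omega). \tag{8}$$

Take $\omega=\underline\omega$ and $h=h_E(\omega)$, which we may assume positive. Then $V_h(\Psi_t(\ell))=e^{ht}V_h(\ell)$ for all $\ell,t\ge0$.

Consider an ISpS loop with all delays equal to $\gamma$, and let $B$ bound its state. Fix $t>\gamma$ with $\mathcal N(t)<\infty$. For two distinct inputs on $[0,t]$, define their *branching time* as the largest $s$ such that they agree on $[0,s]$. There are finitely many branching times, and all are at least $\gamma$. List them, together with $\gamma$ and $t$, as $\gamma=s_0<\dots<s_m=t$.

Let $\mathcal P_k$ group the realizations by their input on $[0,s_k]$. Changing the disturbance after a time $r>s_{k-1}-\gamma$ preserves the input on $[0,r+\gamma]$. The old and new inputs therefore cannot branch at or before $s_{k-1}$, so they agree on $[0,s_k]$. Lemma 2 applies and gives

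$$\mathcal N(t)\ge e^{h(t-\gamma)}\,\frac{V_h(\ell_0)}{V_h(2B)}.$$

This also holds when $\mathcal N(t)=\infty$. Hence $R_c\ge h$, which proves Theorem 2.

At $\gamma=0$, the two bounds in each theorem coincide. A loop that works for delay bound $\gamma$ also works at zero delay, so neither rate is below its value at zero. Both $h_P$ and $h_E$ are infima of continuous functions of $\omega$, hence upper semicontinuous. This gives the limits in Corollary 1.

Finally, given $R>h_E(0)$, choose $a_1,a_2$ and $\tau_i<\theta_0(a_i,a_1+a_2)$ with $C(\tau_1,\tau_2)<R$. For small $\gamma$, we have $\tau_i<\theta_{\overline\omega}(a_i,a_1+a_2)$ and $\gamma<\min_i\tau_i$. Lemma 1 gives the loop with empty packets. ∎

### F. Proof of Theorem 3

We omit the argument $\omega=0$. First,

$$C(\sigma,\tau)\sim\frac{\ln(\sigma/\tau)}{\sigma}\qquad\text{as }\sigma/\tau\to\infty. \tag{9}$$

To see this, put $z=\sigma C(\sigma,\tau)$ and $r=\sigma/\tau$, so that $e^{-z}=1-e^{-z/r}$. This forces $z\to\infty$, and then $z/r\to0$. Hence $ze^z\sim r$ and $z\sim\ln r$.

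*Upper bound.* Let $\Lambda\ge1$. Rescale time and state so that $h_P=1$ and $2M=1$. Then $L_x\le\Lambda$ and $G(0)=1$. By (4),

$$\theta(\ell,\ell')\le\ln\lceil\ell'/\ell\rceil\qquad(0<\ell<\ell'). \tag{10}$$

The function $G_0(\ell)=G(\ell)-1=\inf_y[F(y+\ell)-F(y)]$ is superadditive. Since $\theta(2,4)\le\ln2$, some $r\in[2,4]$ has $G(r)\ge r$, and so $G_0(r)\ge r/2$. Write $s=nr+r'$, where $n$ is an integer and $0\le r'<r$. For $s\ge8$,

$$G(s)\ge nG_0(r)+G(r')\ge\frac{s-4}{2}\ge\frac s4. \tag{11}$$

Take $0<a\le b$ and put $\ell=a+b$.

Suppose that $b\ge8$. Then (11) gives $\theta(b,\ell)\le4\ln(\ell/b)$. Since $\ell/a\ge2$, (10) gives $\theta(a,\ell)\le2\ln(\ell/a)$. Thus

$$e^{-\theta(a,\ell)/4}+e^{-\theta(b,\ell)/4}\ge\frac a\ell+\frac b\ell=1,$$

and the root in (5) is at least $1/4$.

Suppose that $b<8$. By (10), $\theta(b,\ell)\le\ln2$. Since $G\ge1/2$ on $[0,1/(2\Lambda)]$,

$$\theta(a,\ell)\le\theta\Big(0,\frac1{2\Lambda}\Big)+\theta\Big(\frac1{2\Lambda},16\Big)\le1+\ln\lceil32\Lambda\rceil\le\ln\Lambda+5.$$

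Combining the two cases and using (9),

$$h_E\ge\min\Big\{\frac14,\ C(\ln\Lambda+5,\ln2)\Big\}=(1+o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}.$$

*A family of plants.* Let $0<\eta<1/3$ and $0<\varepsilon\le1$, and let $n\ge1$ be an integer. Put $b=1+(n+1)\eta$ and

$$p(x)=\Big(1-\frac{|x|}{\eta}\Big)_+,\qquad q(x)=\Big(1-\frac{\operatorname{dist}(x,[b,b+\eta])}{\eta}\Big)_+ .$$

The support of $q$ is $S=[1+n\eta,\,1+(n+3)\eta]$, which is disjoint from the support of $p$. Take

$$F(x)=x+\varepsilon\,(p(x)-q(x)),\qquad M=\varepsilon/2,\qquad L_x=1+\varepsilon/\eta .$$

We have $p(y)+q(y+\ell)\le1+q(\ell)$ for all $y$. For $|y|\le\eta$ this holds because $q$ is $1/\eta$-Lipschitz, and otherwise because $p(y)=0$. Therefore

$$G(\ell)\ge\ell-\varepsilon q(\ell)>0\qquad(\ell>0).$$

For $\ell\ge\eta$, taking $y=0$ shows that the first inequality is an equality. Put

$$D=\int_S\Big(\frac1{s-\varepsilon q(s)}-\frac1s\Big)ds,\qquad\text{so that}\qquad 0<D\le\int_S\frac{ds}{s-1}\le\frac3n .$$

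Then

$$\theta(\ell,\ell')\le\ln(\ell'/\ell)+D\qquad(0<\ell<\ell'), \tag{12}$$

with equality if $\ell\ge\eta$ and $S\subset[\ell,\ell']$. Since $S\subset[1+n\eta,\,2(1+n\eta)]$, we obtain $T_N=\ln N+D$ and

$$h_P=\frac{\ln2}{\ln2+D}.$$

*Lower bound.* Take $\varepsilon=1$, $\eta=3/\Lambda$, and $n=\lceil\ln\ln\Lambda\rceil$. Then $h_P\to1$, and $L_x=1+\Lambda/3\le\Lambda h_P$ for large $\Lambda$. Use the pair $(\eta,b)$ in (5). We have

$$\theta(\eta,b+\eta)\ge\ln\frac1\eta,\qquad\theta(b,b+\eta)=\ln\frac{n+2}{n+1}\ge\frac1{n+2}.$$

By (9),

$$h_E\le C\Big(\ln\frac\Lambda3,\ \frac1{n+2}\Big)=(1+o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}.$$

With Corollary 1, this proves the formula for $\rho(\Lambda)$.

*Nearly linear plants.* Fix $\eta$ and $n$, and take any $\varepsilon\in(0,1]$. Use the pair $(3\eta,\,1+n\eta)$ in (5), and put $\nu=3\eta/(1+(n+3)\eta)<1/2$. Equality holds in (12) for both durations. At $h=h_P\in(0,1)$, the sum that defines $C$ is therefore

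$$\big(\nu^h+(1-\nu)^h\big)e^{-hD}<2^{1-h}e^{-hD}=1,$$

by strict concavity of $z\mapsto z^h$. Hence $h_E<h_P$. The perturbation $\psi=\varepsilon(p-q)$ has Lipschitz constant $\varepsilon/\eta$, which can be made arbitrarily small. ∎

### G. Proof of Corollary 2

Choose a plant from the family in Appendix F with $h_P>Kh_E$. By Corollary 1, for some positive delay bound there is an ISpS loop with $KR_c<h_P$ that sends only empty packets after start-up.

Consider an ISpS loop with a fixed schedule at zero delay. By (12), $\Phi_T(\ell)\ge e^{T-D}\ell$. Apply Lemma 2 with $s_k=t_k$ and $V(\ell)=\ell$, where $\mathcal P_k$ groups the realizations by the first $k$ packets. This gives

$$\sum_{k<m}\ln N_k\ge t_m-mD-O(1).$$

Since $m\ln2\le\sum_{k<m}\ln N_k$, the rate is at least $(\ln2)/(\ln2+D)=h_P$.

Slowing time raises the tolerated delay to the prescribed $\gamma$ and divides all rates by the same factor. Rescaling the state then gives the prescribed $M$. ∎

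### H. Proof of Theorem 4

The proof uses only formulas (4) and (5), so it applies to any Lipschitz function $G$ that is positive on $(0,\infty)$. We omit the argument $\omega$.

If $h_E>0$, then (8) gives $V_{h_E}(N\ell)\le NV_{h_E}(\ell)$, that is, $h_E\,\theta(\ell,N\ell)\le\ln N$. So in all cases $h_E\le h_P\le(\ln2)/T_2$.

*Part 1.* We may assume that $h=(\ln2)/T_2$ is positive. Put $V=V_h$, so that $V(2\ell)\le2V(\ell)$. By (8), it suffices to prove that $V$ is subadditive.

Almost everywhere, $(\ln V')'(\ell)=(h-G'(\ell+\omega))/G(\ell+\omega)$. Since $G'$ is nondecreasing, there is $z\in[0,\infty]$ such that $V$ is convex below $z$ and concave above $z$.

Let $0<a\le b$. If $b\le z$, then

$$V(a)+V(b)\ge2V\Big(\frac{a+b}2\Big)\ge V(a+b).$$

If $b>z$, put $b'=\max\{a,z\}$. Concavity gives

$$V(a+b)-V(b)\le V(a+b')-V(b')\le V(a).$$

The last step is the doubling inequality when $b'=a$, and the previous case when $b'=z$.

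*Part 2.* Let $\mu=\inf_{\ell>0}G(\ell+\omega)/\ell$. Then $e^{-\mu\theta(a,\ell)}\ge a/\ell$ for $0<a<\ell$. So, for any $G$,

$$h_E\ge\mu. \tag{13}$$

If $G$ is nondecreasing, then $\theta(\ell/2,\ell)\ge\ell/(2G(\ell+\omega))$ for every $\ell>0$. Hence $h_P\le(2\ln2)\mu$. ∎

### I. Proof of Corollary 3

The formula for $G$ follows from $\sin(y+\ell)-\sin y=2\cos(y+\ell/2)\sin(\ell/2)$. Let $\tilde G$ equal $G$ on $[0,\pi]$, and let $\tilde G(\ell)=2M+2\ell-2$ for $\ell\ge\pi$. Then $\tilde G$ is positive and convex, and $\tilde G\le G$. We mark quantities computed from $\tilde G$ with a tilde.

The derivative of $\ell\mapsto\tilde\theta_\omega(\ell,2\ell)$ has the sign of

$$2\tilde G(\ell+\omega)-\tilde G(2\ell+\omega),$$

which is nonincreasing in $\ell$ by convexity. At $\omega=0$ and $\ell\le\pi/2$, this expression equals $2(M-2\sin(\ell/2)+\sin\ell)$. It has a simple zero at $\ell_M$.

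By the implicit function theorem, for small $\omega$ it has a zero $\ell(\omega)$ that is smooth in $\omega$, with $\ell(0)=\ell_M$ and $2\ell(\omega)+\omega<\pi$. Hence $\tilde T_2(\omega)=\theta_\omega(\ell(\omega),2\ell(\omega))$. Since (5) is monotone in $G$, Theorem 4 applied to $\tilde G$ gives

$$\frac{\ln2}{\tilde T_2(\omega)}=\tilde h_E(\omega)\le h_E(\omega)\le h_P(\omega)\le\frac{\ln2}{\tilde T_2(\omega)}.$$

We have $\tilde T_2(0)=T^*$. Since $\ell_M$ is a critical point and $G(2\ell_M)=2G(\ell_M)$,

$$\tilde T_2'(0)=\frac1{G(2\ell_M)}-\frac1{G(\ell_M)}=-\frac1{2G(\ell_M)}.$$

Both $\underline\omega$ and $\overline\omega$ equal $2M\gamma+O(\gamma^2)$. Theorems 1 and 2 now give the value at zero delay and the expansion in $\gamma$.

As $M\to0$, we have $M=\frac18\ell_M^3(1+O(\ell_M^2))$ and $G(s)=2M+s+s^3/24+O(s^5)$. Therefore

$$T^*=\ln2-\frac{M}{\ell_M}-\frac{\ell_M^2}{16}+O(\ell_M^4)=\ln2-\frac34M^{2/3}+O(M^{4/3}),$$

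which gives the expansion in $M$.

Finally, $G(s)\ge2M+s$ implies $\underline\omega\ge2M(e^\gamma-1)$. If $M(2e^\gamma-1)\ge1$, then $\underline\omega\ge1-M$, and so $G(s+\underline\omega)\ge2s$ for all $s\ge0$. By (13), $h_E(\underline\omega)\ge2$. On the other hand, $\theta_{\overline\omega}(\ell,2\ell)\to(\ln2)/2$ as $\ell\to\infty$, so $h_P(\overline\omega)\le2$. Thus $2\le R_E(\gamma)\le R_P(\gamma)\le2$. ∎
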